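\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ell}{\operatorname{Ell}}
\newcommand{\tgc}{\tau_{\mathrm{GC}}}

\begin{document}

\title{GRAPH-BASED DWELL TIME ESTIMATES WITH EIGENVECTOR-FREE ERROR BOUNDS FOR DISCRETE-TIME SWITCHED LINEAR SYSTEMS WITH STABLE SUBSYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum cycle ratio bound of \.Ilhan and Karabacak gives a stabilizing dwell time for Schur stable subsystems that switch along a digraph. It can exceed the least stabilizing dwell time by any amount, even for fixed spectra. We replace it by a scaled cycle criterion that is never worse, and we prove a converse: for defective and non-defective subsystems alike, the excess is bounded in terms of the Jordan forms and the graph, independently of the eigenvectors. For non-defective subsystems with simple nonzero eigenvalues, the excess is at most one step plus $\ln(K_Gd\hat\kappa)$ time constants. Here $K_G$ is the real Grothendieck constant, $d$ is the spectral radius of the graph, and $\hat\kappa$ is an interpolation constant of the spectra. As the damping vanishes and $\hat\kappa\to1$, the constant $K_Gd$ is best possible on every graph with a cycle, both for this criterion and for the Geromel--Colaneri inequalities. Lifting the graph replaces $d$ by a number arbitrarily close to one. Under the Unique Games Conjecture, improving the remaining constant $K_G$ is NP-hard.
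\end{abstract}

\section{Introduction}

Switching among stable linear systems preserves stability if every subsystem stays active long enough \cite{Morse}. The least such time $\tau^*$ is difficult to find, so it is usually estimated from above. Two families of estimates are relevant here.

The first uses the eigenvalues and eigenvectors of the subsystems. It was developed for continuous time in \cite{KS,Karabacak}. \.Ilhan and Karabacak \cite{IK} treated discrete time, including defective subsystems, and showed that every dwell time above the maximum cycle ratio $\nu$ of a weighted switching graph is stabilizing. For two non-defective subsystems they also optimized the scaling of the eigenvectors. The freedom in the Jordan bases was later used in continuous time, for general graphs in \cite{Agarwal} and for planar bimodal systems in \cite{TA}.

The second family uses numerically computed Lyapunov functions. The standard test is the system of linear matrix inequalities (LMIs) of Geromel and Colaneri \cite{GC}, and there are refinements that become exact in the limit \cite{Chesi,Xiang}. The closest a priori guarantees are those of Philippe et al.\ \cite{PEDJ}, in terms of the dimension, and of Legat, Parrilo and Jungers \cite{LPJ}, in terms of the entropy of the constraint. They bound the relative error in the growth rate per time step. To guarantee a stability certificate, they therefore need a level of the hierarchy that grows without bound as the spectral radii approach one.

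In this paper, we strengthen the main theorem of \cite{IK} to a two-sided estimate of the dwell time itself. We define estimates $\tau_k$ with $\tau^*\le\tau_k\le\lfloor\nu\rfloor+1$. That they are stabilizing is a routine multiple Lyapunov function argument. The contribution is the converse: for arbitrary Schur stable subsystems, we bound $\tau_k-\tau^*$ without reference to the eigenvectors. If the subsystems are non-defective, have simple nonzero eigenvalues and have spectral radii at most $\rho$, the bound gives
\[
\tau^*\le\tau_1\le\tau^*+1+\frac{\ln K_G+\ln d+\ln\hat\kappa}{\ln(1/\rho)} .
\]
The first term in the numerator is less than $0.58$ in every dimension, and the second is the entropy of the graph. The third depends only on the eigenvalues. It tends to zero for lightly damped oscillations with rationally independent frequencies, but it can be large otherwise. We prove that the sum of the first two terms is optimal on every graph with a cycle.

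Section~\ref{sec:graph} introduces the scaled graph and the spectral constants. The error bounds are proved in Section~\ref{sec:dwell} and their sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} states what remains open.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_1=\sum_t|f_t|$ for $f(z)=\sum_t f_tz^t$. We call $1/\ln(1/\rho)$ the time constant. Grothendieck's constant $K_G$ is the least number such that
\begin{equation}\label{eq:GT}
\sum_{p,q}a_{pq}\langle u_p,v_q\rangle\le K_G\max_{\varepsilon_p,\varepsilon'_q=\pm1}\sum_{p,q}a_{pq}\varepsilon_p\varepsilon'_q
\end{equation}
for all real matrices $(a_{pq})$ and all real vectors $u_p,v_q$ of length at most one \cite{Pisier}. It satisfies $1.773\le K_G\le1.7799$ \cite{HJM}.

\section{Switched Systems and the Scaled Switching Graph}\label{sec:graph}

Let $A_1,\dots,A_M\in\R^{N\times N}$ be nonzero Schur stable matrices, and let $\rho\in(0,1)$ bound their spectral radii. Let $\G=(\mathcal V,\E)$ be a digraph on $\{1,\dots,M\}$ with no loops and at least one cycle. Its adjacency matrix has spectral radius $d\ge1$. The system is
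\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t).
\end{equation}
The signal $\sigma$ equals $\sigma_n$ on $[t_{n-1},t_n)$, where $0=t_0<t_1<\cdots$, and it may switch only finitely often. It is admissible for an integer $\tau\ge1$ if $(\sigma_n,\sigma_{n+1})\in\E$ and $t_n-t_{n-1}\ge\tau$ at every switching. We call $\tau$ \emph{stabilizing} if all solutions tend to zero for all admissible signals. The least stabilizing $\tau$ is $\tau^*$.

For a stabilizing $\tau$ the transition matrices are uniformly bounded. To see this, allow the first interval to be short. The resulting set of signals is compact and shift invariant, and each of its members has an initial segment whose transition matrix has norm less than $1/2$. By compactness these segments can be chosen of bounded length, and every signal is a concatenation of them.

We recall the bound of \cite[Theorem~1]{IK}. Take complex Jordan decompositions $A_i=S_i\Lambda_iS_i^{-1}$ whose superdiagonal entries are so small that $\|\Lambda_i\|<1$. Then every integer greater than
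\[
\nu=\max_{C}\frac{\sum_{(i,j)\in C}\ln\|S_j^{-1}S_i\|}{-\sum_{(i,j)\in C}\ln\|\Lambda_i\|}
\]
is stabilizing, where $C$ runs over the cycles of $\G$.

\subsection{Definition of a scaled switching graph}

Partition the spectrum of each $A_i$ into \emph{clusters} closed under conjugation. Any such partition is allowed. It gives a real decomposition
\[
A_i=P_iJ_iP_i^{-1},\qquad J_i=\diag(J_{i\alpha}),\qquad Q_{ij}:=P_j^{-1}P_i,
\]
with one block $J_{i\alpha}$ for each cluster. Let $b$ be the largest size of a nonzero block.

For $k\ge1$, the graph $\G_k$ is built as follows. Start with the nodes of $\G$. For every walk $i_0,\dots,i_k$ of $\G$, join $i_0$ to $i_k$ by a \emph{chain} of $k$ edges through $k-1$ new nodes labelled $i_1,\dots,i_{k-1}$. The original nodes are their own labels. Thus $\G_1=\G$, and every infinite walk of $\G$ is the label sequence of a walk of $\G_k$. This is the product lift of \cite{PEDJ} with subdivided edges.

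A \emph{scaling} assigns to each node $v$ with label $i$ an invertible real matrix $D_v$ with the block diagonal structure of $J_i$. An edge $(u,v)$ with labels $(i,j)$ gets the weight
\begin{equation}\label{eq:weight}
\omega_{uv}(\tau)=\ln\max_{t\ge\tau}\|D_vQ_{ij}J_i^{\,t}D_u^{-1}\|\in[-\infty,\infty).
\end{equation}
We define $\tau_k$ as the least integer $\tau\ge1$ for which some scaling gives every cycle of $\G_k$ negative weight.

If all cycles are negative, all edges can be made negative. Indeed, let $\pi_v$ be the largest weight of a possibly empty walk from $v$ for the weights $\omega+\varepsilon$, with $\varepsilon>0$ small, and replace $D_v$ by $e^{\pi_v}D_v$. So the criterion is the following convex condition on the block diagonal matrices $H_v=D_v^TD_v\succ0$:
\begin{equation}\label{eq:lmi}
(Q_{ij}J_i^{\,t})^TH_v\,Q_{ij}J_i^{\,t}\prec H_u\qquad\text{for all edges }(u,v)\text{ and all }t\ge\tau.
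\end{equation}

We call the system \emph{simple} if each $A_i$ is non-defective and its nonzero eigenvalues are simple. Unless stated otherwise, we then use the clusters $\{\lambda,\bar\lambda\}$ and choose $P_i$ so that each block is a real number, a multiple of a plane rotation, or zero. We write $\hat\tau_k\ge\tau_k$ for the estimate obtained from \emph{block-scalar} scalings, which are multiples of the identity on each block. These commute with $J_i$, so only $t=\tau$ is needed in (\ref{eq:weight}) and (\ref{eq:lmi}).

\subsection{Interpolation constants}

For a block diagonal matrix $F=\diag(F_\alpha)$, put
\[
\|F\|_{J_i}=\inf\{\|f\|_1: f\in\R[z],\ f(J_{i\alpha})=F_\alpha\text{ whenever }J_{i\alpha}\ne0\}.
\]
Let $\Gamma_i$ be the semigroup of matrices $\diag(\pm J_{i\alpha}^{\,t_\alpha})$, with independent signs and exponents $t_\alpha\ge0$. For a simple system, let $\hat\Gamma_i$ be the group of block diagonal matrices with a sign on each real nonzero eigenvalue, a rotation on each conjugate pair, and an orthogonal matrix on the zero block. Define
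\[
\kappa=\max_i\sup_{F\in\Gamma_i}\|F\|_{J_i},\qquad
\hat\kappa=\max_i\sup_{F\in\hat\Gamma_i}\|F\|_{J_i}.
\]
Both constants are at least one and depend only on the Jordan forms and the clusters. If the polynomials $p_{i\alpha}$ give the spectral projections onto the clusters, then $\kappa\le\max_i\sum_\alpha\|p_{i\alpha}\|_1<\infty$. With one cluster per subsystem, $\kappa=1$.

The Sidon-type constant $\hat\kappa$ is the cost of interpolating unimodular data $c_\lambda=\overline{c_{\bar\lambda}}$ at the nonzero eigenvalues of a subsystem. Lagrange's formula gives
\[
\hat\kappa\le\max_i\sum_{\lambda}\prod_{\mu\ne\lambda}\frac{1+|\mu|}{|\lambda-\mu|},
\]
where $\lambda,\mu$ run over the nonzero eigenvalues of $A_i$. A much smaller value can hold for slow oscillations.

\begin{lemma}\label{lem:kappa}
Let the system be simple and $\delta<1$. Suppose that for each subsystem and all such data there is a monomial $f=\pm z^t$ with $|f(\lambda)-c_\lambda|\le\delta$ at all nonzero eigenvalues. Then $\hat\kappa\le1/(1-\delta)$.
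\end{lemma}

\begin{proof}
The residual data are $\delta$ times a convex combination of unimodular data. Hence $\hat\kappa\le1+\delta\hat\kappa$, and $\hat\kappa$ is finite.
\end{proof}

\begin{remark}\label{rem:kron}
Suppose each subsystem has at most one real nonzero eigenvalue, and that the arguments of its eigenvalues in the upper half plane are fixed and, together with $\pi$, rationally independent. Then $\hat\kappa\to1$ as the nonzero moduli tend to one. Indeed, by Kronecker's theorem and compactness, finitely many even exponents approximate all phase data to a given accuracy, and the sign takes care of the real eigenvalue.
\end{remark}

The next lemma controls defective blocks. The use of the Malmquist--Walsh basis for this purpose follows \cite{SRW}.

\begin{lemma}\label{lem:power}
Let $J$ be a real matrix of size at most $b$ and spectral radius at most $\rho$. For every $s\ge0$ there is a real power series $f$ with $f(J)=J^s$ and
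\[
\|f\|_1\le\delta_s:=b^{-1}e^{3b}\rho^{(s-b+1)/2}.
\]
\end{lemma}

\begin{proof}
List the eigenvalues with multiplicity as $\lambda_1,\dots,\lambda_b$, adding zeros if necessary. Put
\[
\chi_l=\frac{z-\lambda_l}{1-\bar\lambda_lz},\qquad
\varphi_l=\frac{\sqrt{1-|\lambda_l|^2}}{1-\bar\lambda_lz}\,\chi_1\cdots\chi_{l-1}.
\]
In the Hardy space $H^2$, the $\varphi_l$ form an orthonormal basis of the orthogonal complement of $\chi_1\cdots\chi_bH^2$. Hence $f=\sum_l\langle z^s,\varphi_l\rangle\varphi_l$ satisfies $f(J)=J^s$.

The absolute sum of the coefficients of $\chi_l$, weighted by $w^t$, is $|\lambda_l|+w(1-|\lambda_l|^2)/(1-w|\lambda_l|)$. This is at most $3$ for $w=1$. It is at most $5w$ for $w=\rho^{-1/2}$, because then $w|\lambda_l|\le|\lambda_l|^{1/2}$. Such weighted sums are submultiplicative. With $w=\rho^{-1/2}$ we get
\[
\|\varphi_l\|_1\le\frac{\sqrt{1-|\lambda_l|^2}}{1-|\lambda_l|}\,3^{l-1},\qquad
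|\langle z^s,\varphi_l\rangle|\le\sqrt{1-|\lambda_l|^2}\;w^{-s}(5w)^{l-1}.
\]
Therefore $\|f\|_1\le2w^{b-1-s}\sum_{l\le b}15^{l-1}\le 15^bw^{b-1-s}/7\le\delta_s$. Finally, take the real parts of the coefficients.
\end{proof}

\section{Minimum Dwell Time Computation}\label{sec:dwell}

We first check that the scaled criterion is sufficient and contains that of \cite{IK}. The cycle decomposition in the proof is the one used in \cite{Karabacak,IK}.

\begin{theorem}\label{th:suff}
For all choices of clusters and Jordan bases, and all $k\ge1$,
\[
\tau^*\le\tau_k\le\tau_1\le\lfloor\nu\rfloor+1.
\]
For simple systems the same holds with $\hat\tau_k,\hat\tau_1$ in place of $\tau_k,\tau_1$.
\end{theorem}

\begin{proof}
Suppose all cycles of $\G_k$ are negative at $\tau$. Solutions with finitely many switchings tend to zero. Otherwise, lift the signal to a walk $v_1,v_2,\dots$ of $\G_k$ and put $\xi_n=D_{v_{n+1}}P_{\sigma_{n+1}}^{-1}x(t_n)$. Then $\|\xi_n\|\le e^{\omega_{v_nv_{n+1}}(\tau)}\|\xi_{n-1}\|$. A walk splits into cycles and a path of bounded length, so $\xi_n\to0$. The powers of each $A_i$ are bounded, so $x(t)\to0$. This proves $\tau^*\le\tau_k$. Giving each node the scaling of its label proves $\tau_k\le\tau_1$.

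The blocks of $J_i$ are mutually orthogonal for the Euclidean norm $x\mapsto\|S_i^{-1}P_ix\|$ on $\R^N$. This norm is therefore $\|D_ix\|$ for a scaling $D_i$, and
\[
\|D_jQ_{ij}J_i^{\,t}x\|=\|S_j^{-1}A_i^{\,t}P_ix\|\le\|S_j^{-1}S_i\|\,\|\Lambda_i\|^t\,\|D_ix\|.
\]
Hence all cycles are negative when $\tau>\nu$. For a simple system this norm is rotation invariant on each conjugate pair, so $D_i$ can be taken scalar there. Replacing $D_i$ by a small scalar on the zero block increases no weight.
\end{proof}

The main result is the converse. Put $g_k=\min\{d,N^{1/k}\}$.

\begin{theorem}\label{th:main}
Let $k\ge1$.

\textup{(a)} For Schur stable subsystems, defective or not, and any choice of clusters,
\[
\tau_k\le\tau^*+b+\frac{2\ln(K_G\,g_k\,\kappa)+6b}{\ln(1/\rho)}.
\]

\textup{(b)} If the system is simple, then
\[
\tau_k\le\hat\tau_k\le\tau^*+1+\frac{\ln(K_G\,g_k\,\hat\kappa)}{\ln(1/\rho)}.
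\]
\end{theorem}

The proof needs three lemmas. The first turns stability into norms with many symmetries. Its supremum construction is the usual one for multinorms \cite{PEDJ}.

\begin{lemma}\label{lem:norms}
There are norms $|\cdot|_i$ on $\R^N$ such that
\[
|Fx|_i\le|x|_i\quad(F\in\Gamma_i),\qquad
|Q_{ij}J_i^{\tau^*}x|_j\le\kappa|x|_i\quad((i,j)\in\E).
\]
For a simple system the same holds with $\hat\Gamma_i$ and $\hat\kappa$. In that case $|x|_i$ is a nondecreasing function of the Euclidean lengths of the blocks of $x$.
\end{lemma}

\begin{proof}
Products of matrices $Q_{ij}J_i^{\,t}$, $t\ge\tau^*$, along walks of $\G$ are transition matrices up to two outer changes of basis. They are therefore uniformly bounded.

Put $L_{ij}=\kappa^{-1}Q_{ij}J_i^{\tau^*}$. If $f$ interpolates $F\in\Gamma_i$, then $J_i^{\tau^*}F=J_i^{\tau^*}f(J_i)$, since $\tau^*\ge1$. So $L_{ij}F$ lies in the closed convex hull of $\{\pm Q_{ij}J_i^{\,t}:t\ge\tau^*\}$. By multilinearity,
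\[
|x|_i=\sup\|F_mL_{i_{m-1}i_m}F_{m-1}\cdots L_{i_0i_1}F_0\,x\|
\]
is finite, where the supremum is over $m\ge0$, walks with $i_0=i$, and $F_l\in\Gamma_{i_l}$. This is a norm, and both inequalities hold because $\Gamma_i$ is a semigroup containing $I$.

The argument for $\hat\Gamma_i$ is identical. If no block of $x$ is longer than the corresponding block of $y$, then $x$ lies in the convex hull of $\hat\Gamma_iy$. This gives the last statement.
\end{proof}

Consider a partition of the coordinates into blocks, and a norm $|\cdot|$ that is invariant under changing the sign of any block. For $W\succeq0$ with diagonal blocks $W_\alpha$, let $\Ell(W_\alpha)$ be the image of the Euclidean unit ball under $W_\alpha^{1/2}$. Its support function is $\xi\mapsto(\xi^TW_\alpha\xi)^{1/2}$. Define
\begin{equation}\label{eq:Phi}
\Phi(W)=\max\{|x|:x_\alpha\in\Ell(W_\alpha)\text{ for all }\alpha\}.
\end{equation}
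For blocks of size one, $\Phi(W)=|(\sqrt{W_{aa}})_a|$, and the next lemma is Krivine's form of Grothendieck's inequality \cite[Theorem~1.f.14]{LT}.

\begin{lemma}\label{lem:GT}
Let $|\cdot|,|\cdot|'$ be two such norms, possibly for different partitions, with functions $\Phi,\Phi'$. Suppose $|Tx|'\le c|x|$ for all $x$, and that every $W_\alpha$ has rank at most $b$. Then $\Phi'(TWT^T)\le cK_G\sqrt b\,\Phi(W)$.
\end{lemma}

\begin{proof}
Write $W=ZZ^T$. Each block row of $Z$ has the form $Z_\alpha=\sum_lz_{\alpha l}u_{\alpha l}^T$, with at most $b$ orthonormal vectors $u_{\alpha l}$. For any signs,
\[
\sum_l\pm z_{\alpha l}=Z_\alpha\sum_l\pm u_{\alpha l}\in\sqrt b\,\Ell(W_\alpha).
\]
A vector $y$ attaining $\Phi'(TWT^T)$ has blocks $y_{\alpha'}=(TZ)_{\alpha'}v_{\alpha'}$ with $\|v_{\alpha'}\|\le1$. Choose $\xi$ of dual norm one with $\xi^Ty=|y|'$. Then
\[
|y|'=\sum_{\alpha',\alpha,l}\bigl(\xi_{\alpha'}^TT_{\alpha'\alpha}z_{\alpha l}\bigr)\langle u_{\alpha l},v_{\alpha'}\rangle .
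\]
If the inner products are replaced by products of signs, the sum becomes $\tilde\xi^TTx$, where $\tilde\xi$ has dual norm one and $|x|\le\sqrt b\,\Phi(W)$. Now apply (\ref{eq:GT}).
\end{proof}

The third lemma produces the scalings by duality. Passing from lattice norms to weighted Euclidean norms is in the spirit of the change of density theorem of Johnson and Jones \cite{JJ}. Dual certificates on a graph also appear in \cite{LPJ}.

\begin{lemma}\label{lem:dual}
Fix $\tau$ and $\gamma>0$. For each $i$, let $\mathcal H_i\ni I$ be a linear space of symmetric matrices with the block structure of $J_i$. Let $\Phi_i\ge0$ be a function on the positive semidefinite matrices such that:
\begin{enumerate}
\item[\textup{(i)}] $\Phi_i(W+W')\le\Phi_i(W)+\Phi_i(W')$;
\item[\textup{(ii)}] $\Phi_i(W)\le\Phi_i(W')$ if $\tr HW\le\tr HW'$ for all $H\succ0$ in $\mathcal H_i$;
\item[\textup{(iii)}] there is $E_i\succ0$ in $\mathcal H_i$ with $\Phi_i(W)^2\le\tr E_iW\le N^2\Phi_i(W)^2$ for all $W$;
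\item[\textup{(iv)}] for $(i,j)\in\E$ and finitely many $W_t\succeq0$, $t\ge\tau$,
\[
\Phi_j\Bigl(\sum_tQ_{ij}J_i^{\,t}W_t(Q_{ij}J_i^{\,t})^T\Bigr)\le\gamma\,\Phi_i\Bigl(\sum_tW_t\Bigr).
\]
\end{enumerate}
If $\gamma g_k<1$, then \textup{(\ref{eq:lmi})} has a positive definite solution on $\G_k$ with $H_v\in\mathcal H_i$ for every node $v$ with label $i$.
\end{lemma}

\begin{proof}
Nodes inherit $\mathcal H$ and $\Phi$ from their labels. On $\prod_v\mathcal H_v$, consider the linear functionals
\[
x^TH_vx,\qquad x^T\bigl(H_u-(Q_{ij}J_i^{\,t})^TH_vQ_{ij}J_i^{\,t}\bigr)x,
\]
for all nodes, edges, unit vectors $x$ and $t\ge\tau$. They form a compact set because $J_i^{\,t}\to0$.

Suppose there is no solution. By separation, a finite convex combination of these functionals vanishes. Collect the terms of the second kind into matrices $W_{e,t}\succeq0$, and put
\[
W_e=\sum_tW_{e,t},\qquad W_e'=\sum_tQ_{ij}J_i^{\,t}W_{e,t}(Q_{ij}J_i^{\,t})^T.
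\]
Some $W_e$ is nonzero, as one sees by taking all $H_v=I$. At each node $v$,
\begin{equation}\label{eq:balance}
\sum_{e\text{ leaving }v}\tr HW_e\le\sum_{e\text{ entering }v}\tr HW_e'\qquad(H\in\mathcal H_v,\ H\succ0).
\end{equation}

\emph{Case $\gamma d<1$.} It suffices to treat $k=1$, since a solution on $\G$ can be copied to $\G_k$. Put $p_v=\Phi_v(\sum_{e\text{ leaving }v}W_e)$. By (\ref{eq:balance}), (i), (ii) and (iv),
\[
p_v\le\sum_{e=(u,v)}\Phi_v(W_e')\le\gamma\sum_{e=(u,v)}\Phi_u(W_e)\le\gamma\sum_{u:(u,v)\in\E}p_u.
\]
The vector $p$ is nonnegative, and it is nonzero by (iii). Perron--Frobenius theory gives $\gamma d\ge1$, a contradiction.

\emph{Case $\gamma^kN<1$.} Consider a chain $e_1,\dots,e_k$ from $i$ to $j$. Each interior node has one entering and one leaving edge, so $\Phi(W_{e_{l+1}})\le\Phi(W'_{e_l})\le\gamma\Phi(W_{e_l})$. By (iii) and (iv),
\[
\tr E_jW'_{e_k}\le N^2\gamma^{2k}\tr E_iW_{e_1}.
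\]
Let $\Sigma$ be the sum of $\tr E_iW_{e_1}$ over all chains. Summing (\ref{eq:balance}) over the original nodes, with $H=E_i$, gives $\Sigma\le N^2\gamma^{2k}\Sigma$. Thus every $W_{e_1}$ vanishes. Then every $W_e$ vanishes, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the norms of Lemma~\ref{lem:norms}, for $\Gamma_i$ in part (a) and for $\hat\Gamma_i$ in part (b). By John's theorem, the ellipsoid of largest volume in the unit ball of $|\cdot|_i$ is given by a matrix $E_i$ with
\[
|x|_i^2\le x^TE_ix\le N|x|_i^2.
\]
This ellipsoid is unique, so it is invariant under all linear isometries of the norm. Hence $E_i$ is block diagonal in (a) and block-scalar in (b).

We apply Lemma~\ref{lem:dual} at $\tau=\tau^*+s$, with $s\ge1$. Given the matrices $W_t$ in (iv), put
\[
W=\sum_tW_t,\qquad \widetilde W=\sum_tJ_i^{\,t-\tau^*}W_t(J_i^{\,t-\tau^*})^T,\qquad T=Q_{ij}J_i^{\tau^*}.
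\]
The left side of (iv) is then $\Phi_j(T\widetilde WT^T)$.

(a) Let $\mathcal H_i$ consist of all symmetric block diagonal matrices, and define $\Phi_i$ by (\ref{eq:Phi}) for the blocks of $J_i$. Properties (i) and (ii) follow by comparing support functions. The maximum of $x^TE_ix$ over the set in (\ref{eq:Phi}) is $\sum_\alpha\lambda_{\max}(E_{i\alpha}W_\alpha)$. It lies between $N^{-1}\tr E_iW$ and $\tr E_iW$, which gives (iii).

For (iv), let $\mathcal K_\alpha$ be the closed convex hull of $\bigcup_{t\ge0}J_{i\alpha}^{\,t}\Ell(W_\alpha)$, and let $h_\alpha$ be its support function. The members of $\Gamma_i$ are contractions, so
\begin{equation}\label{eq:K}
|x|_i\le\Phi_i(W)\quad\text{whenever }x_\alpha\in\mathcal K_\alpha\text{ for all }\alpha.
\end{equation}
If $J_{i\alpha}=0$, then $\widetilde W_\alpha=0$. Otherwise Lemma~\ref{lem:power} gives $J_{i\alpha}^{\,t}\Ell(W_\alpha)\subset\delta_s\mathcal K_\alpha$ for $t\ge s$. Put $a_t=\tr(W_\alpha^{+}W_{t,\alpha})$, where $+$ denotes the pseudoinverse. Then $W_{t,\alpha}\preceq a_tW_\alpha$ and $\sum_ta_t=\operatorname{rank}W_\alpha\le b$. Consequently
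\[
\xi^T\widetilde W_\alpha\xi\le b\,\delta_s^2\,h_\alpha(\xi)^2\quad\text{for all }\xi.
\]
That is, $\Ell(\widetilde W_\alpha)\subset\sqrt b\,\delta_s\mathcal K_\alpha$. By (\ref{eq:K}), $\Phi_i(\widetilde W)\le\sqrt b\,\delta_s\Phi_i(W)$. Lemma~\ref{lem:GT} now gives (iv) with
\[
\gamma=K_G\kappa b\,\delta_s=K_G\kappa e^{3b}\rho^{(s-b+1)/2}.
\]
Taking the least integer $s$ with $\gamma g_k<1$ proves (a).

(b) Let $\mathcal H_i$ consist of the block-scalar matrices, and put $\Phi_i(W)=|(\sqrt{W_{aa}})_a|_i$. By Lemma~\ref{lem:norms}, this is a nondecreasing function of the traces $\tr W_\alpha$, which gives (ii). Property (i) follows from the subadditivity of the square root, and (iii) holds because $E_i$ is diagonal.

Since $\tr\widetilde W_\alpha\le\rho^{2s}\tr W_\alpha$, we have $\Phi_i(\widetilde W)\le\rho^s\Phi_i(W)$. The norms are invariant under the sign change of any single coordinate. So Lemma~\ref{lem:GT} applies with blocks of size one, and it gives (iv) with $\gamma=K_G\hat\kappa\rho^s$. Taking the least integer $s$ with $\gamma g_k<1$ proves (b).
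\end{proof}

\begin{remark}\label{rem:size}
For $k\ge\varepsilon^{-1}\ln N$ we have $\ln g_k\le\varepsilon$, and $\G_k$ has at most $kM^{k+1}$ edges. Thus, for simple systems with $M$ and $\varepsilon$ fixed, an excess of at most one step plus $\ln(K_G\hat\kappa)+\varepsilon$ time constants is obtained by bisection on LMIs whose size is polynomial in $N$. The number of unknowns and inequalities depends on neither $\tau$ nor $\rho$.
\end{remark}

\subsection{Bimodal case}

For two subsystems the graph is a single cycle, so $d=1$ and Theorem~\ref{th:main}(b) takes the following form.

\begin{corollary}\label{cor:bi}
For a simple bimodal system, the least integer $\tau\ge1$ with
\[
\inf_{D_1,D_2\text{ block-scalar}}\|D_2Q_{12}J_1^{\tau}D_1^{-1}\|\,\|D_1Q_{21}J_2^{\tau}D_2^{-1}\|<1
\]
lies between $\tau^*$ and $\tau^*+1+\ln(K_G\hat\kappa)/\ln(1/\rho)$.
\end{corollary}

If all eigenvalues of $A_i$ have the same modulus $\rho_i$, the product above is $(\rho_1\rho_2)^\tau$ times the condition number of $D_2Q_{12}D_1^{-1}$. In that case the scaled condition number bound of \cite[Corollary~1]{IK} inherits the same guarantee.

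\section{Sharpness of the Constants}\label{sec:sharp}

Let $\tgc$ be the least $\tau\ge1$ for which the inequalities of \cite{GC}, imposed along $\G$, have a solution in full matrices $X_i\succ0$:
\begin{equation}\label{eq:GC}
A_i^TX_iA_i\prec X_i\quad(i\in\mathcal V),\qquad (A_i^\tau)^TX_jA_i^\tau\prec X_i\quad((i,j)\in\E).
\end{equation}
For a simple system, a block-scalar solution of (\ref{eq:lmi}) gives the solution $X_i=P_i^{-T}H_iP_i^{-1}$. Hence $\tgc\le\hat\tau_1$, and Theorem~\ref{th:main}(b) bounds $\tgc$ as well. We now show that full matrices gain nothing in the worst case.

\begin{theorem}\label{th:sharp}
For every loopless digraph $\G$ with a cycle and every $\varepsilon>0$, there is a simple system whose subsystems have spectral radius $\rho>1-\varepsilon$, with $\hat\kappa\le1+\varepsilon$ and $\tau^*=1$, such that
\[
\hat\tau_1\ge\tgc\ge\tau^*+\frac{\ln(K_Gd)-\varepsilon}{\ln(1/\rho)}.
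\]
\end{theorem}

\begin{proof}
\emph{Step 1: matrices on the edges.} Let $B\ne0$ be a real $m\times m$ matrix, and put $\beta=\max\{x^TBy:x,y\in\{\pm1\}^m\}$. Let $n=(Mm)^2$. Regard vectors of length $n$ as arrays $y(l,a;h,c)$ with $l,h\in\mathcal V$ and $1\le a,c\le m$, and set
\[
|y|_*=\max_{l,a}\sum_{h,c}|y(l,a;h,c)|.
\]
For $(i,j)\in\E$, define
\[
(T_{ij}y)(l,a;h,c)=\mathbf 1_{h=i}\sum_{a'}B_{ca'}\sum_{h',c'}y(j,a';h',c').
\]
The inner sums have modulus at most $|y|_*$. Hence $|T_{ij}y|_*\le\beta|y|_*$ for real $y$.

Take real unit vectors $u_1,\dots,u_m$, and put $w_c=\sum_aB_{ca}u_a$ and $K=\sum_c\|w_c\|$. Assume $K>0$. Let $p\ge0$ be a Perron vector, so that $\sum_{h:(h,i)\in\E}p_h=dp_i$. The vector-valued arrays
\[
z_{ij}(l,a;h,c)=\mathbf 1_{l=j}\,\mathbf 1_{(h,i)\in\E}\;p_h\|w_c\|\,u_a\qquad((i,j)\in\E)
\]
satisfy $(T_{ij}z_{ij})(l,a;h,c)=\mathbf 1_{h=i}\,Kd\,p_iw_c$. They are not all zero, because some edge leaves a node with $p_i>0$. At every node $j$ and every array position, we obtain
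\begin{equation}\label{eq:cert}
\sum_{i:(i,j)\in\E}\|(T_{ij}z_{ij})(\cdot)\|^2\ge(Kd)^2\sum_{j':(j,j')\in\E}\|z_{jj'}(\cdot)\|^2.
\end{equation}

Suppose now that diagonally weighted Euclidean norms $[\,\cdot\,]_i$ satisfy $[T_{ij}y]_j\le\gamma[y]_i$ on all edges. Apply this to each scalar component of $z_{ij}$, square, and sum over components and edges. Comparison with (\ref{eq:cert}) gives
\begin{equation}\label{eq:gamma}
\gamma\ge Kd.
\end{equation}

\emph{Step 2: the spectrum.} For an integer $q>26$, put
\[
\Theta=\diag\Bigl(\frac{q^a+\mathrm i}{q^a-\mathrm i}\Bigr)_{a=1}^n,\qquad \rho=1-q^{-n-1},
\]
and let $\Theta$ act on $\mathbb C^n=\R^{2n}$. Its arguments $\theta_a=2\arctan q^{-a}$ lie between $\frac\pi2q^{-a}$ and $2q^{-a}$.

Given target arguments $\psi_a$, choose integers $s_n,\dots,s_1$ in this order, with $0\le s_a\le2\pi/\theta_a\le4q^a$, so that $(s_n+\dots+s_a)\theta_a$ is within $\theta_a\le2/q$ of $\psi_a$ modulo $2\pi$. The later terms change this phase by at most $8q^{a-1}\theta_a\le16/q$. The total $t=\sum_as_a$ is at most $8q^n$, so $1-\rho^t\le8/q$. By Lemma~\ref{lem:kappa}, the spectrum of $\rho\Theta$ has
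\begin{equation}\label{eq:kbar}
\hat\kappa\le\bar\kappa:=(1-26/q)^{-1}.
\end{equation}

\emph{Step 3: the system.} The state space is $(\mathbb C^n)^M$, viewed as a real space. Let $U_j$ be the inclusion of the $j$th summand. Define real-linear maps $V_j$ from the state space to $\mathbb C^n$ by $V_jU_j=I$, by $V_jU_iy=T_{ij}\operatorname{Re}y$ for $(i,j)\in\E$, and by $V_jU_i=0$ otherwise. Put
\[
A_j=\rho\,U_j\Theta V_j .
\]
This map acts as $\rho\Theta$ on the range of $U_j$ and vanishes on the complementary subspace $\ker V_j$. So the system is simple and satisfies (\ref{eq:kbar}).

Since $A_j^t=\rho^tU_j\Theta^tV_j$ for $t\ge1$, the vectors $y_l=V_{\sigma_{l+1}}x(t_l)$ satisfy $|y_l|_*\le\beta\rho^{\,t_l-t_{l-1}}|y_{l-1}|_*$. Therefore
\begin{equation}\label{eq:stab}
\tau\text{ is stabilizing whenever }\beta\rho^\tau<1.
\end{equation}

\emph{Step 4: the lower bound.} Let the $X_i$ solve (\ref{eq:GC}), and put $\|y\|_{(i)}=\|X_i^{1/2}U_iy\|$. The map $\rho\Theta$ is a contraction for this norm. By interpolation, every diagonal unitary matrix $F$ has norm at most $\bar\kappa$. Let $[y]_i^2$ be the Haar average of $\|Fy\|_{(i)}^2$ over these $F$. Then $[\,\cdot\,]_i$ is a diagonally weighted Euclidean norm, and
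\[
\bar\kappa^{-1}\|Fy\|_{(i)}\le[y]_i\le\bar\kappa\|Fy\|_{(i)}\qquad\text{for every such }F.
\]
For real $y$ and $(i,j)\in\E$ we have $A_jA_i^\tau U_i\Theta^{-\tau}y=\rho^{\tau+1}U_j\Theta T_{ij}y$. The two inequalities in (\ref{eq:GC}) then give
\[
\rho^{\tau+1}\|\Theta T_{ij}y\|_{(j)}\le\|\Theta^{-\tau}y\|_{(i)},
\qquad\text{so}\qquad
[T_{ij}y]_j\le\bar\kappa^2\rho^{-\tau-1}[y]_i.
\]
By (\ref{eq:gamma}),
\[
(\tgc-1)\ln(1/\rho)\ge\ln(Kd)-2\ln\bar\kappa-2\ln(1/\rho).
\]
By the definition of $K_G$, we can choose $B$ and the $u_a$ with $\beta=1$ and $K$ arbitrarily close to $K_G$. Then $\tau^*=1$ by (\ref{eq:stab}). It remains to take $q$ large.
\end{proof}

\begin{remark}
Consider the simple systems on $\G$, of all dimensions, with $\hat\kappa\le1+\varepsilon$ and largest spectral radius $\rho>1-\varepsilon$. By Theorems~\ref{th:main} and~\ref{th:sharp}, the worst excess of $\hat\tau_1$, and of $\tgc$, tends to exactly $\ln K_G+\ln d$ time constants as $\varepsilon\to0$. If $d>1$, then on the systems just constructed the lifted estimate $\hat\tau_k$ with large $k$ beats $\tgc$ by nearly $\ln d$ time constants or more.
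\end{remark}

\subsection{Bimodal case}

Raghavendra and Steurer \cite{RS} proved that, under the Unique Games Conjecture, it is NP-hard to approximate the number $\beta$ above within any constant factor smaller than $K_G$. This shows that the constant in Corollary~\ref{cor:bi} and Remark~\ref{rem:size} is a limit for all efficient methods.

\begin{theorem}\label{th:hard}
Assume the Unique Games Conjecture, and fix $0\le\eta<\ln K_G$ and $\varepsilon>0$. Given a simple bimodal system with rational entries, spectral radii equal to $\rho$ and $\hat\kappa\le1+\varepsilon$, it is NP-hard to find an integer $\tau'$ with
\[
\tau^*\le\tau'\le\tau^*+1+\frac{\eta}{\ln(1/\rho)}.
\]
\end{theorem}

\begin{proof}
Let $B\ne0$ be an integer matrix, padded with zeros to be square, so that $\beta\ge1$. Carry out Steps 1--3 with $M=2$. For fixed $q$, the system is rational and of polynomial bit size.

Take $p=(1,1)$, and choose scalars $u_a=\pm1$ with $K=\beta$. Then (\ref{eq:cert}) says that $|T_{12}z_{12}|\ge\beta|z_{21}|$ and $|T_{21}z_{21}|\ge\beta|z_{12}|$ entrywise. Take the $\hat\Gamma_i$-invariant norms of Lemma~\ref{lem:norms}, and restrict them to the blocks of the nonzero eigenvalues. They are monotone and invariant under $\Theta$, so
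\[
\rho^{\tau^*}|T_{ij}y|_j\le\bar\kappa|y|_i\qquad\text{for real }y.
\]
Applying this to $z_{12}$ and $z_{21}$ and multiplying gives $\beta\rho^{\tau^*}\le\bar\kappa$. On the other hand, (\ref{eq:stab}) and $\beta\ge1$ give $\beta\rho^{\tau^*-1}\ge1$. Therefore
\[
\beta\le\bar\kappa\rho^{-\tau'}\le\bar\kappa\rho^{-2}e^{\eta}\beta.
\]
Fix $q$ so large that $\bar\kappa\le1+\varepsilon$ and $\bar\kappa(1-1/q)^{-2}e^\eta<K_G$. The middle term can be evaluated to any fixed relative accuracy in polynomial time. It approximates $\beta$ within a constant factor smaller than $K_G$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Both examples are bimodal and use the matrices
\[
R=\begin{pmatrix}1&m-1\\1&m\end{pmatrix},\qquad
R^{-1}=\begin{pmatrix}m&1-m\\-1&1\end{pmatrix}.
\]
The first shows that no analogue of Theorem~\ref{th:main} holds for $\nu$, even with optimally scaled eigenvectors.

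\begin{example}
For integers $p\ge2$ and $\ell\ge1$, let $m=4^{p\ell}$, $P_1=I$, $P_2=1\oplus R$, and $J_1=J_2=\diag(\frac12,2^{-p},0)$. The product of the $(2,2)$ entries of $Q_{12}$ and $Q_{21}$ is $m$, and scaling the eigenvectors does not change it. Hence $\nu\ge\ln m/\ln4=p\ell$.

The matrix $A_2^\tau A_1^\tau$ has the eigenvalue $4^{p(\ell-\tau)}$, so $\tau^*\ge\ell+1$. Take $D_1=\diag(1,1,\delta)$ and $D_2=\diag(1,m^{-1/2},\delta)$. As $\delta\to0$, both weights tend to $\ln\max\{2^{-\tau},2^{p(\ell-\tau)}\}$. Thus $\hat\tau_1=\tau^*=\ell+1$, whereas the cycle ratio gives at least $p\ell+1$. The difference is unbounded in $\ell$, although the spectra are fixed.
\end{example}

The second shows that the interpolation constant cannot be omitted, and why close eigenvalues should share a cluster.

\begin{example}
Let $A_1=\diag(\frac12,\frac12+\delta)$ and $A_2=RA_1R^{-1}$. For small $\delta>0$ both matrices are Euclidean contractions, so $\tau^*=1$. With singleton clusters, the $(1,1)$ entries show that the cycle has weight at least $\ln(m4^{-\tau})$. Hence $\tau_1>\log_4m$, which is arbitrarily large. With one cluster per subsystem, the scaling $D_i=P_i$ is allowed and gives $\tau_1=1$.
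\end{example}

\section{Conclusion}\label{sec:conc}

After scaling, the cycle criterion determines the minimum dwell time of a system with Schur stable subsystems up to an error that does not depend on the eigenvectors. For simple systems, in the limit $\rho,\hat\kappa\to1$, the worst error of the unlifted block-scalar criterion is exactly $\ln K_G+\ln d$ time constants. Lifting makes the second term arbitrarily small, and under the Unique Games Conjecture reducing the first is NP-hard.

Sharpness has been proved only in this limit, and the extremal systems have damping exponentially small in the dimension. We do not claim that the constants in Theorem~\ref{th:main}(a), or the dependence on $\kappa$ and $\hat\kappa$, are optimal. A corresponding error bound for the average dwell time estimate of \cite{IK} is not treated here.

\end{document}
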